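# DISTRIBUTIONAL TREE SEARCH WITH WASSERSTEIN–LIPSCHITZ BACKUPS: THE EXACT EXPONENT AT EVERY FIXED DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributional tree search stores a return law at each Q–node and passes a scalar to each V–node. The robustness guarantee stated for the algorithms CATSO and PATSO rests on Wasserstein continuity of this backup and asks for about $\varepsilon^{-2H}$ samples at depth $H$. We determine how far continuity can take such a guarantee. For fixed depth, a fixed number of actions and arbitrarily many states, planning with a backup that is 1-Lipschitz in the Wasserstein distance $W_p$ has worst-case simulator complexity $\Theta(\varepsilon^{-(H+2p-1)})$, with no logarithmic gap. For $W_1$, the exponent $2H$ therefore drops to $H+1$ and no further. The lower bound holds against all adaptive planners, for one backup that is independent of $H$ and $\varepsilon$. For $W_1$, this backup is a worst-case mean over a structured subset of a Wasserstein ball. Under any discount below one, it requires $\exp(\Theta(\log^2(1/\varepsilon)))$ samples at infinite horizon, whereas ordinary Bellman equations admit polynomial cost. The upper bounds require the ability to re-query sampled states. The lower bounds do not apply to the full ball.

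## 1 INTRODUCTION

A planner in a large Markov Decision Process (MDP) must choose an action after simulating a small part of the state space. Sparse sampling (Kearns et al., 2002) does so with about $\varepsilon^{-2}$ successors per Q–node, hence about $\varepsilon^{-2H}$ samples at depth $H$. The same exponent appears in robust planning (Shazman et al., 2025). It appears again in Theorem 5 of *Distributional Monte–Carlo Tree Search with Thompson Sampling in Stochastic Environments*, which introduces CATSO and PATSO and which we cite as DMCTS.

The argument outlined in Sec. 4.3 of DMCTS has two steps: the laws stored at Q–nodes concentrate in Wasserstein distance, and the backup is Lipschitz in $W_1$. Trinh et al. (2026) use the same continuity for nested CVaR. The argument is attractive because it needs nothing else about the backup. We ask for the best bound that holds at this level of generality.

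### 1.1 OUR APPROACH AND CONTRIBUTIONS

Each Q–node of our planner evaluates only $O(1/\varepsilon)$ successors at full precision, and corrects their empirical law with many cheaper evaluations. Our hard instances show that this number cannot be reduced. The value of a node encodes a secret bit, which is shared among about $1/\varepsilon$ children by an error-correcting code.

**Core contributions.**

1. At fixed depth, we give a planner that uses $O(\varepsilon^{-(H+2p-1)})$ queries for every $W_p$-Lipschitz backup, whatever the number of states (Sec. 4.2).
2. We prove a matching lower bound at every depth, for a monotone backup that stays within a prescribed distance of the mean (Sec. 4.3).
3. For discounted $W_1$-Lipschitz backups, we show that the worst-case cost is quasi-polynomial in $1/\varepsilon$ (Sec. 4.4).

**What is new.** For nested expectations with finite-dimensional Lipschitz links, multilevel methods bring the exponent to 2, or arbitrarily close to it, at every fixed depth (Syed & Wang, 2023; Şen et al., 2026). For ordinary discounted Bellman equations they give polynomial cost (Beck et al., 2023). Our lower bounds show that neither conclusion extends to Lipschitz functions of a one-dimensional law. The lower bound of Kearns et al. (2002) comes from branching over actions and is polynomial in $1/\varepsilon$ at a fixed discount. Our instances have no decisions below the root.

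The closest sharp result is the minimax $W_1$ rate $n^{-1/3}$ for a distribution of means (*Replication Counts*, arXiv:2612.50815). It concerns estimating an entire law at depth two. We show that one fixed scalar function of that law is already as hard, and that each further level adds exactly one to the exponent. To our knowledge, the exponent was not known for $H\ge3$, or for $H\ge2$ with $p>1$.

## 2 SETTING AND BACKGROUND

An MDP has a finite or countable state space $\mathcal S$, $A\ge2$ actions and a discount $\gamma\in(0,1]$. A *query* at any pair $(s,a)$ returns an independent sample $(r,s')$ of the reward $r\in[0,1]$ and the next state. Throughout, $1\le p<\infty$.

We use two standard facts about laws on the line (Villani, 2003, Sec. 2.2). First, $W_1$ is the $L^1$ distance between distribution functions. Second, the quantile coupling minimizes $\mathbb E\,c(X-Y)$ for every convex $c\ge0$. In particular, $W_p$ is the $L^p(0,1)$ distance between quantile functions.

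**Definition 1.** *The class $\mathcal L_p$ consists of the maps $\Psi$, defined on boundedly supported laws on $[0,\infty)$, such that*
$$0\le\Psi(\mu)\le\max\operatorname{supp}\mu,\qquad |\Psi(\mu)-\Psi(\nu)|\le W_p(\mu,\nu).$$

**Distributional view.** As in DMCTS, Q–nodes carry laws and V–nodes carry scalars. Set $V_0=0$ and, with $d$ steps remaining,
$$\mu_d(s,a)=\operatorname{Law}\big(r+\gamma V_{d-1}(s')\big),\qquad Q_d(s,a)=\Psi(\mu_d(s,a)),\qquad V_d(s)=\max_aQ_d(s,a).$$
Values lie in $[0,B_d]$, where $B_d=\sum_{t=0}^{d-1}\gamma^t$. If $\gamma<1$, the recursion is a $\gamma$-contraction in the supremum norm, and its fixed point defines the case $H=\infty$. We write $B=B_H$.

**Planning framework.** A planner knows $\Psi,\gamma,H$ and the root $s_0$, and may choose its queries adaptively and at random. Let $N(\Psi,H,\varepsilon)$ be the least query budget with which some planner, on every MDP with $A$ actions, returns $\widehat V$ and $\widehat a$ satisfying
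$$|\widehat V-V_H(s_0)|\le\varepsilon,\qquad Q_H(s_0,\widehat a)\ge V_H(s_0)-\varepsilon \tag{1}$$
with probability at least $2/3$. Our lower bounds hold for either requirement alone.

**Wasserstein balls.** Reading the robust objective of DMCTS edge by edge gives the backup
$$\Psi^{\rm ball}(\mu)=\inf\{\mathbb E_\nu Z:\ \nu\text{ is a law on }[0,\infty),\ W_p(\nu,\mu)\le\rho\}.$$
It belongs to $\mathcal L_1$ for every $p$. To see this, couple $Z\sim\mu$ and $Z'\sim\mu'$ optimally for $W_1$. Given $Y\ge0$ with $\|Y-Z\|_p\le\rho$, put $Y'=(Y+Z'-Z)_+$. Then $|Y'-Z'|\le|Y-Z|$ and $\mathbb EY'\le\mathbb EY+W_1(\mu,\mu')$.

## 3 MULTILEVEL PARTICLES IN TREE SEARCH

Evaluating every successor to the same precision is wasteful. *Multilevel Monte Carlo* (Heinrich, 2001; Giles, 2008) combines a few precise evaluations with many rough ones. Giles et al. (2015) apply it to distribution functions, and Beck et al. (2023) apply it recursively to Bellman equations. Unequal replication also underlies the depth-two rate cited above. We claim no novelty for the telescoping step below. We add a clipping step in the spirit of Lepski (1991), which turns $W_1$ estimates at several resolutions into one $W_p$ estimate.

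### 3.1 PARTICLES AT SEVERAL RESOLUTIONS

Fix a Q–node, and let $X=r+\gamma V(s')\in[0,B]$ have law $\mu$, where $V$ is the true continuation value. Choose $0<h<B$ and $\kappa\ge1$. Put $h_j=2^jh$, and let $J$ be the least index with $h_J\ge B$.

For $j<J$, the particle $X_j\in[0,B]$ replaces $V(s')$ by an estimate at resolution $h_j$. Set $X_J=0$, and write $\nu_j$ for the law of $X_j$. Independently for each $j<J$, draw
$$M_j=\big\lceil 12\kappa^2(B/h)\,2^{(2p-1/2)j}\big\rceil$$
independent copies $(X_j^{j,i},X_{j+1}^{j,i})$ of $(X_j,X_{j+1})$. The two members of a pair share one transition $(r,s')$. For $0\le\ell\le J$ and $t\in[0,B]$, form
$$G_\ell(t)=1+\sum_{j=\ell}^{J-1}\frac1{M_j}\sum_{i=1}^{M_j}\Big(\mathbf 1\{X_j^{j,i}\le t\}-\mathbf 1\{X_{j+1}^{j,i}\le t\}\Big).$$
Project $G_\ell$ in $L^2[0,B]$ onto the closed convex set of nondecreasing $[0,1]$-valued functions. The projection agrees almost everywhere with the distribution function of a law $\widehat\nu_\ell$ on $[0,B]$.

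### 3.2 CLIPPING ACROSS RESOLUTIONS

The finest estimate $\widehat\nu_0$ can misplace a small mass by a long distance, which is costly when $p>1$. The coarser estimates use more samples and can correct this.

Let $\widehat x_j$ be the quantile function of $\widehat\nu_j$. Set $z_0=\widehat x_0$ and, for $j=1,\dots,J$,
$$z_j(t)=\text{the point of }[\widehat x_j(t)-2h_j,\ \widehat x_j(t)+2h_j]\text{ nearest to }z_{j-1}(t).$$
Each $z_j$ is a median of three nondecreasing functions, so it is nondecreasing. It lies between $z_{j-1}$ and $\widehat x_j$, so it takes values in $[0,B]$. Let $\widehat\mu$ be the law with quantile function $z_J$.

### 3.3 VALUE BACKUP AT V–NODES

A V–node estimates one law per action and applies $\Psi$ to obtain $\widehat Q(s,a)$. It returns a maximizing action and the maximum, truncated to $[0,B_d]$. At fixed depth we use $\widehat\mu$, and each particle takes a median of recursive calls. For $H=\infty$ and $p=1$ we use $\widehat\nu_0$, with one recursive call per particle. Appendix A specifies the parameters and base cases.

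## 4 THEORETICAL ANALYSIS

We first analyze one Q–node and then lift the result to the tree. The lower bound and the discounted case follow.

### 4.1 A SINGLE Q–NODE

**Lemma 1** (Error and cost). *Suppose $\mathbb E|X_j-X|\le h_j$ for all $j<J$. Then, for $0\le\ell\le J$,*
$$\mathbb E\,W_1(\widehat\nu_\ell,\nu_\ell)\le (h/\kappa)\,2^{-(p-3/4)\ell}.$$
*If a copy of $(X_j,X_{j+1})$ costs at most $(j+1)4^{-pj}T$ queries, the total cost is at most $160\kappa^2(B/h)T$.*

**Lemma 2** (From $W_1$ to $W_p$). *Take $\kappa=1$. Suppose that, for all $j<J$,*
$$\mathbb E|X_j-X|\le h_j,\qquad \mathbb E(|X_j-X|-h_j)_+\le2^{-pj}h.$$
*Then $\mathbb E\,W_p(\widehat\mu,\mu)\le112h$.*

Both lemmas are proved in Appendix A. The saving comes from one identity: the squared $L^2$ distance between the step functions of two particles equals the distance between the particles. A correction at resolution $h$ thus has variance $O(h)$, and $O(1/h)$ copies reduce its error to $O(h)$.

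### 4.2 FROM ONE NODE TO THE TREE

**Theorem 1** (Upper bound). *Let $H<\infty$. There is a constant $C=C(H,p,A)$ such that, for every $\Psi\in\mathcal L_p$ and $\varepsilon\in(0,1]$,*
$$N(\Psi,H,\varepsilon)\le C\,\varepsilon^{-(H+2p-1)}.$$
*Within the same budget, the planner estimates every root law $\mu_H(s_0,a)$ with expected $W_p$ error at most $\varepsilon$.*

**Remark 1.** Since $\Psi^{\rm ball}\in\mathcal L_1$, Wasserstein balls of every order cost $O(\varepsilon^{-(H+1)})$, with no dependence on $|\mathcal S|$. Taking actionwise medians of $O(\log(A/\delta))$ runs gives confidence $1-\delta$.

### 4.3 A MATCHING LOWER BOUND INSIDE THE WASSERSTEIN BALL

**Theorem 2** (Lower bound). *Fix $p\ge1$, $\gamma\in(0,1]$ and $\rho\in(0,1/4]$. There is a backup $\Psi_p\in\mathcal L_p$, monotone under stochastic dominance and satisfying*
$$\mathbb E_\mu Z-\rho\le\Psi_p(\mu)\le\mathbb E_\mu Z,$$
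*such that, for every finite $H$ and all sufficiently small $\varepsilon$,*
$$N(\Psi_p,H,\varepsilon)\ge c(H,p,\gamma,\rho)\,\varepsilon^{-(H+2p-1)},\qquad c(H,p,\gamma,\rho)>0.$$
*The hard MDPs have $O(\varepsilon^{-(H-1)})$ states and known transitions. For $p=1$,*
$$\Psi_1(\mu)=\inf_{u\in\mathcal U}\mathbb E_\mu\,u(Z), \tag{2}$$
*where $\mathcal U$ is a countable family of nondecreasing 1-Lipschitz maps with $z-\rho\le u(z)\le z$.*

The proof is in Appendix B. Each node holds a hidden bit, and the bits of its children form a codeword. Any small constant fraction of the children is independent of the parent's bit. Known rewards place the children in separate cells of the return axis, so the return law records the entire codeword. The distance of the code then allows a Lipschitz backup to decode it.

**Remark 2** (Robust interpretation). In (2), an adversary picks a distortion from $\mathcal U$ and lowers each return by at most $\rho$. The resulting ambiguity set lies in the Wasserstein ball of radius $\rho$, of every order. Objectives of this form also arise in preference-robust optimization (Armbruster & Delage, 2015).

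**Remark 3.** The hard MDPs have $\log|\mathcal S|=O(\log(1/\varepsilon))$. Allowing powers of $\log|\mathcal S|$, as Theorem 5 of DMCTS does, cannot lower the exponent.

### 4.4 DISCOUNTED PLANNING

**Theorem 3** (Quasi-polynomial cost). *Fix $\gamma\in(0,1)$, $A$ and $\rho\in(0,1/4]$. As $\varepsilon\to0$, every $\Psi\in\mathcal L_1$ satisfies*
$$\log N(\Psi,\infty,\varepsilon)\le(1+o(1))\frac{\log^2(1/\varepsilon)}{2\log(1/\gamma)},$$
*and the backup $\Psi_1$ of Theorem 2 satisfies*
$$\log N(\Psi_1,\infty,\varepsilon)\ge(1-o(1))\frac{\log^2(1/\varepsilon)}{2\log(34/\gamma)}.$$

The two bounds are proved in Appendices A and B. Contraction and Wasserstein continuity therefore do not imply a polynomial, state-independent budget, however small the discount is.

### 4.5 MEMORY AND COMPUTATION

Each $G_\ell$ is a step function. Its projection is a weighted isotonic regression followed by truncation to $[0,1]$, and takes linear time after sorting. Hence $\Psi$ is evaluated only on finitely supported laws. A finished law can be stored on $O(B/\varepsilon)$ equally spaced atoms at an additional $W_p$ error of $\varepsilon$.

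## 5 DISCUSSION

**Continuity vs. the shape of the ball.** An analysis that uses only $W_1$ continuity also applies to $\Psi_1$, so it cannot give an exponent below $H+1$. This remains true if it also uses monotonicity and containment of the ambiguity set in a small ball. Particular backups can be much easier. The full $W_1$ ball gives $(\mathbb E_\mu Z-\rho)_+$, which is a Lipschitz function of one expectation. Any improvement beyond $H+1$ must use more structure than continuity.

**Uniform vs. problem-dependent rates.** Our bounds are uniform over MDPs. They do not conflict with $O(n^{-1/2})$ rates whose constants depend on the MDP. Also, our planner re-queries sampled successors, as sparse sampling does. Theorem 1 makes no claim about CATSO or PATSO, which restart each trajectory at the root.

## 6 CONCLUSION

At fixed depth, the worst-case cost of planning with a $W_p$-Lipschitz backup is $\Theta(\varepsilon^{-(H+2p-1)})$. The last level costs $\varepsilon^{-2p}$, and each earlier level multiplies the cost by $\varepsilon^{-1}$. For discounted $W_1$-Lipschitz backups, these factors compound to a quasi-polynomial.

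We have not optimized the dependence of the constants on $H$ and $A$. The two leading constants in Theorem 3 also differ, although their ratio tends to one as $\gamma\to0$. The exact constant remains open.

## REPRODUCIBILITY

The results are theoretical, and Appendices A and B contain their proofs.

## APPENDIX A: PROOFS OF THE UPPER BOUNDS

### A.1 PROOF OF LEMMA 1

The bound $\mathbb E|X_j-X|\le h_j$ also holds for $j=J$, since $h_J\ge B$. By telescoping, $\mathbb EG_\ell$ is the distribution function $F_\ell$ of $\nu_\ell$. For $x,y\in[0,B]$,
$$\int_0^B(\mathbf 1\{x\le t\}-\mathbf 1\{y\le t\})^2\,dt=|x-y|.$$
Independence of the pairs and $\mathbb E|X_j-X_{j+1}|\le3h_j$ give
$$\mathbb E\|G_\ell-F_\ell\|_2^2\le\sum_{j=\ell}^{J-1}\frac{3h_j}{M_j}
\le\frac{h^2}{4\kappa^2B}\sum_{j\ge\ell}2^{-(2p-3/2)j}
\le\frac{h^2}{\kappa^2B}\,2^{-(2p-3/2)\ell}.$$
The last step uses $2p-3/2\ge1/2$ and $(1-2^{-1/2})^{-1}<4$.

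Projection onto a closed convex set containing $F_\ell$ does not increase the distance to $F_\ell$. By Cauchy–Schwarz, $W_1(\widehat\nu_\ell,\nu_\ell)\le\sqrt B\,\|G_\ell-F_\ell\|_2$, which proves the error bound.

For the cost, use $M_j\le13\kappa^2(B/h)2^{(2p-1/2)j}$ and $\sum_{j\ge0}(j+1)2^{-j/2}<12$. ∎

### A.2 PROOF OF LEMMA 2

Let $x$ and $x_j$ be the quantile functions of $\mu$ and $\nu_j$. The map $y\mapsto(|y|-h_j)_+$ is convex, so for $j<J$,
$$\int_0^1(|x_j-x|-h_j)_+\le\mathbb E(|X_j-X|-h_j)_+\le2^{-pj}h.$$
Let $E_j=\{t\in(0,1):|\widehat x_j(t)-x(t)|>2h_j\}$, and note that $E_J$ is empty. On $E_j$ we have
$$|\widehat x_j-x_j|+(|x_j-x|-h_j)_+>h_j.$$
Integrating and applying Lemma 1 bounds the expected length of $E_j$:
$$\mathbb E|E_j|\le\frac{2^{-(p-3/4)j}h+2^{-pj}h}{2^jh}\le2\cdot2^{-(p+1/4)j}.$$

Fix $t$, and let $k$ be the least index such that $t\notin E_j$ for all $j\ge k$. Both $z_k(t)$ and $x(t)$ are within $2h_k$ of $\widehat x_k(t)$, so they differ by at most $4h_k$. Every later clipping interval contains $x(t)$, so later steps do not increase the error. If $k\ge1$, then $t\in E_{k-1}$ and $4h_k=8h_{k-1}$. Therefore
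$$|z_J-x|^p\le(4h)^p+\sum_{j<J}(8h_j)^p\,\mathbf 1_{E_j}.$$
It follows that
$$\mathbb E\,W_p(\widehat\mu,\mu)^p\le(8h)^p\Big(1+2\sum_{j\ge0}2^{-j/4}\Big)\le14(8h)^p.$$
Jensen's inequality completes the proof. ∎

### A.3 PROOF OF THEOREM 1

We prove the following claim by induction on $d\le H$. For every state $s$ and $\eta\in(0,B]$, at most $C_d\eta^{-(d+2p-1)}$ queries yield laws $\widehat\mu_a$ with
$$\sum_a\mathbb E\,W_p(\widehat\mu_a,\mu_d(s,a))\le\eta. \tag{3}$$
The constants depend only on $H,p,A$, because $B\le H$. By (3), the estimate of $V_d(s)$ in Sec. 3.3 has mean absolute error at most $\eta$.

**Base case.** For $d=1$, use the empirical law of $m=\lceil(A/\eta)^{2p}\rceil$ rewards per action. On $[0,1]$ we have $W_p^p\le W_1$. The empirical distribution function has pointwise variance at most $1/m$, so $\mathbb EW_1\le m^{-1/2}$. Hence $\mathbb EW_p\le m^{-1/(2p)}\le\eta/A$.

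**Inductive step.** Let $d\ge2$ and $c=d+2p-2\ge2p$. Take $h=\eta/(112A)$ and $\kappa=1$. For $j<J$, put $m_j=1+\lceil(p+1)j\rceil$. Let $X_j=r+\gamma Y_j$, where $Y_j$ is the median of $2m_j+1$ estimates of $V_{d-1}(s')$. Given $s'$, these estimates are independent, and each has mean absolute error at most $h_j/8$.

If the median errs by more than $t$, so do at least $m_j+1$ of the estimates. Markov's inequality and a union bound give
$$\mathbb P(|X_j-X|>t)\le\binom{2m_j+1}{m_j+1}\Big(\frac{h_j}{8t}\Big)^{m_j+1}\le\Big(\frac{h_j}{2t}\Big)^{m_j+1}.$$
Integrating this tail bound,
$$\mathbb E|X_j-X|\le\frac{h_j}2\Big(1+\frac1{m_j}\Big)\le h_j,\qquad
\mathbb E(|X_j-X|-h_j)_+\le2^{-m_j}h_j\le2^{-pj}h.$$
Lemma 2 now gives (3).

A pair at level $j$ costs $1+O((j+1)h_j^{-c})$ queries. Since $h_j<B$ and $c\ge2p$, this is $O((j+1)4^{-pj}h^{-c})$. By Lemma 1, the total is $O(h^{-c-1})$, which completes the induction.

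Finally, take $d=H$ and $\eta=\varepsilon/6$. By Markov's inequality, with probability at least $2/3$ every root Q–value has error at most $\varepsilon/2$. This implies (1). ∎

### A.4 THE UPPER BOUND IN THEOREM 3

Take $p=1$ and fix $\lambda\in(\gamma,1)$. Put $\Lambda=\log(1/\lambda)$ and $\kappa=A/(\lambda-\gamma)$. Choose $\beta\ge2$ with $e^{\beta\Lambda}\ge480A\kappa^2$. For $\eta\in(0,B]$, define
$$T(\eta)=A\lceil\kappa^2\rceil\exp\Big(\frac{x^2}{2\Lambda}+\beta x\Big),\qquad x=\log(B/\eta).$$
We show by induction on $\lceil x/\Lambda\rceil$ that $T(\eta)$ queries achieve $\mathbb E\max_a|\widehat Q(s,a)-Q_\infty(s,a)|\le\eta$ at every state $s$.

**Base case.** If $\eta\ge\lambda B$, apply $\Psi$ to the empirical law of $\lceil\kappa^2\rceil$ rewards per action. Omitting the continuation value moves each law by at most $\gamma B$ in $W_1$. The expected maximal error is at most $\gamma B+A/\kappa\le\lambda B$.

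**Inductive step.** Otherwise, set $h=\eta/\lambda<B$. For $j<J$, form $X_j$ from one recursive call with accuracy $h_j$, and return $\Psi(\widehat\nu_0)$ for each action. The bound $W_1(\nu_0,\mu)\le\gamma h$ is deterministic and holds for every action. By Lemma 1, the expected maximal error is at most
$$\gamma h+Ah/\kappa=\lambda h=\eta.$$
A pair at level $j$ costs at most $3T(h_j)$, which is at most $3\cdot4^{-j}T(h)$ because $\beta\ge2$. The total cost is therefore at most
$$480A\kappa^2(B/h)\,T(h)=480A\kappa^2e^{-\Lambda/2-\beta\Lambda}\,T(\eta)\le T(\eta).$$

Taking $\eta=\varepsilon/6$ gives $\limsup_{\varepsilon\to0}\log N/\log^2(1/\varepsilon)\le1/(2\Lambda)$. Now let $\lambda\downarrow\gamma$. ∎

## APPENDIX B: PROOFS OF THE LOWER BOUNDS

### B.1 SHARING A BIT

We use the standard construction of secret sharing from a random linear code (Massey, 1993; Chen et al., 2007). Codes play a similar role in lower bounds for property testing (Ben-Sasson et al., 2005). We include the proof to fix the constants.

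**Lemma 3.** *For every even $S\ge200$, there are laws $\pi_0^S,\pi_1^S$ on the words in $\{0,1\}^S$ with exactly $S/2$ ones such that:*

*(a) any word in the support of $\pi_0^S$ differs from any word in the support of $\pi_1^S$ in at least $S/4$ coordinates;*

*(b) the two laws have the same marginal on every set of at most $S/200$ coordinates.*

*Proof.* Let $m=S/2$ and $D=\lfloor m/8\rfloor$. Draw $a_1,\dots,a_m$ independently and uniformly from $\mathbb F_2^D$. We exclude two bad events.

- Some $x\ne0$ has $\langle a_j,x\rangle=1$ for fewer than $m/4$ indices. By Hoeffding's inequality, this has probability at most $2^De^{-m/8}\le(2/e)^{m/8}$.
- Some set of at most $m/100$ of the $a_j$ sums to the first basis vector $e_1$. This has probability at most $(100e)^{m/100}2^{-D}\le2^{1-0.044m}$.

For $m\ge100$ these bounds sum to less than one, so we can fix vectors for which neither event occurs.

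To sample $\pi_b^S$, draw $x$ uniformly subject to $x_1=b$. Output $(\langle a_j,x\rangle)_{j\le m}$ followed by its complement. Two vectors with different first coordinates give words at distance at least $2\cdot m/4$, which proves (a).

A set of at most $S/200$ coordinates involves at most $m/100$ of the $a_j$, and their span does not contain $e_1$. So some $x'$ with $x'_1=1$ is orthogonal to all of them. The bijection $x\mapsto x+x'$ flips $b$ and preserves these coordinates, which proves (b). ∎

### B.2 ONE BACKUP FOR ALL SCALES

Let $q$ be the least even integer with $q\ge32/\gamma$, so that $32\le q\le34/\gamma$. Put
$$w=\frac\rho2\le\frac18,\qquad \xi=\frac2{\gamma q}\le\frac1{16},\qquad S_k=q^k,\qquad \Delta_k=q^{-k},\qquad g_k=\frac{\xi w\Delta_k}4.$$
These choices give
$$\gamma g_{k-1}=w\Delta_k/2. \tag{4}$$

For a word $y$ of length $S_k$, indexed from zero, define
$$T_y=\{(j+y_j/2)\Delta_k:\ 0\le j<S_k\}\subset[0,1].$$
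Let $\Phi$ consist of the following functions on $[0,1]$, for all $k\ge2$:
$$\phi_{k,y}(t)=\operatorname{dist}(t,T_y)-\frac{\Delta_k}{16}\qquad(y\in\operatorname{supp}\pi_0^{S_k}),$$
$$\phi_{k,*}(t)=\operatorname{dist}\Big(t,\frac{\Delta_k}2\mathbb Z\Big)+\frac{\xi\Delta_k}2-\frac{\Delta_k}{16}.$$
Each is 1-Lipschitz and bounded by one in absolute value.

**Lemma 4.** *Let $k\ge2$ and $y\in\operatorname{supp}\pi_b^{S_k}$, and let $U$ be uniform on $T_y$. Then*
$$\inf_{\phi\in\Phi}\mathbb E\phi(U)=-\frac{\Delta_k}{16}+b\,\frac{\xi\Delta_k}2.$$

*Proof.* At scale $k$, writing $d_{\rm Ham}$ for Hamming distance,
$$\mathbb E\phi_{k,y'}(U)=\frac{\Delta_k}2\cdot\frac{d_{\rm Ham}(y,y')}{S_k}-\frac{\Delta_k}{16},\qquad
\mathbb E\phi_{k,*}(U)=\frac{\xi\Delta_k}2-\frac{\Delta_k}{16}.$$
If $b=0$, the minimum at this scale is attained at $y'=y$. If $b=1$, it is attained by $\phi_{k,*}$, by Lemma 3(a) and $\xi<1/4$. In both cases it equals the claimed value, which is at most $-\Delta_k/32$.

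A function at a finer scale $l>k$ is everywhere at least $-\Delta_l/16\ge-\Delta_k/32$.

A function at a coarser scale $l<k$ is at least $\operatorname{dist}(t,\frac{\Delta_l}2\mathbb Z)-\Delta_l/16$. This minorant is 1-Lipschitz and has average $\Delta_l/16$ over $[0,1]$. The law of $U$ has one atom in each cell of length $\Delta_k$, so it is within $\Delta_k$ of the uniform law in $W_1$. Hence $\mathbb E\phi(U)\ge\Delta_l/16-\Delta_k>0$.

Thus no other scale lowers the infimum. ∎

**The backup for $p=1$.** Let $\tau(z)$ be $(z-\frac12)/w$ truncated to $[0,1]$. Define
$$u_\phi(z)=\Big(z-\frac w2\big[1+\tau(z)-\phi(\tau(z))\big]\Big)_+,\qquad
\Psi_1(\mu)=\inf_{\phi\in\Phi}\mathbb E_\mu u_\phi(Z).$$
Before the positive part is taken, the slope is $(1+\phi')/2\in[0,1]$ almost everywhere on $[\frac12,\frac12+w]$, and one elsewhere. The square bracket lies in $[0,3]$. So $u_\phi$ is nondecreasing and 1-Lipschitz, with $z-\frac32w\le u_\phi(z)\le z$ for $z\ge0$. Hence $\Psi_1$ has all the structural properties stated in Theorem 2.

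For $y$ and $U$ as in Lemma 4, let $\mu_y$ be the law of $\frac12+wU$. The positive part is inactive on its support. Since $y$ has exactly $S_k/2$ ones, $\mathbb EU=\frac12-\frac{\Delta_k}4$. Therefore
$$\Psi_1(\mu_y)=\frac12-\frac w2+\frac w2\Big(\mathbb EU+\inf_\phi\mathbb E\phi(U)\Big)
=\Big(\frac12-\frac w4-\frac{5w\Delta_k}{32}\Big)+b\,g_k. \tag{5}$$
This value lies in $[0,\frac12]$ and depends on $y$ only through $b$. Also, since $u_\phi(0)=0$,
$$\Psi_1(\operatorname{Ber}(t))=\sigma t,\qquad \sigma=\inf_\phi u_\phi(1)\in[1-\tfrac32w,\,1].$$

**The backup for $p>1$.** Let $x_\mu$ and $x_\circ$ be the quantile functions of $\mu$ and $\operatorname{Ber}(\frac12)$. Put
$$\Gamma(\mu)=\|(x_\mu-x_\circ)_+\|_{L^p(0,1)},\qquad \Psi_p=\min\{\Psi_1,\ \tfrac12-2w+\Gamma\}.$$
The map $\Gamma$ is monotone and 1-Lipschitz in $W_p$, and $\mathbb E_\mu Z\le\frac12+\Gamma(\mu)$. Thus $\Psi_p$ is a monotone member of $\mathcal L_p$ lying between $\mathbb E_\mu Z-\rho$ and $\mathbb E_\mu Z$.

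Since $\mu_y$ is supported in $[\frac12,1]$, we have $\Gamma(\mu_y)\ge\frac14$. The second term of the minimum is then at least $\frac12$, so (5) holds for $\Psi_p$ too. For $0\le\theta\le w^p$, we have $\Psi_1(\operatorname{Ber}(\frac12+\theta))\ge\frac12-w$, and hence
$$\Psi_p(\operatorname{Ber}(\tfrac12+\theta))=\tfrac12-2w+\theta^{1/p}.$$

**Leaf laws.** Fix $i\ge3$. Set $\theta=g_i/\sigma$ if $p=1$, and $\theta=g_i^p$ if $p>1$. In both cases $\theta\le2g_i^p<\frac14$, and there is $v_1\in[0,\frac12]$ with
$$\Psi_p(\operatorname{Ber}(\tfrac12+b\theta))=v_1+b\,g_i\qquad(b\in\{0,1\}). \tag{6}$$

### B.3 THE HARD TREES

Fix $H\ge1$. Leaves have height one and the root has height $H$. A node of height $d\ge2$ has $S_k$ children, where $k=i+d-1$.

Give the root a uniform bit. Given the bit $b$ of a node, draw the word of its children's bits from $\pi_b^{S_k}$, using fresh randomness at each node. Each assignment of bits defines an MDP as follows. For $d\ge2$, let $v_d$ be the parenthesized constant on the right of (5), with $k=i+d-1$.

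- A leaf with bit $b$ pays a $\operatorname{Ber}(\frac12+b\theta)$ reward. It then moves to an absorbing state with zero reward, whose value is zero.
- A node of height $d\ge2$ moves to a uniformly chosen child $j\in\{0,\dots,S_k-1\}$ and pays
$$r_j=\tfrac12+wj\Delta_k-\gamma v_{d-1}\in[0,1].$$

These rules describe the first action at the root and every action elsewhere in the tree. Only the leaf rewards depend on the bits.

At a node of height $d$ with bit $b$, such an action has Q–value $v_d+b\,g_{i+d-1}$. For $d=1$ this is (6). For $d\ge2$, let $y$ be the children's word. By induction and (4), the return through child $j$ is
$$r_j+\gamma(v_{d-1}+y_jg_{k-1})=\tfrac12+w(j+y_j/2)\Delta_k.$$
So the return law is $\mu_y$, and (5) applies. If $\gamma<1$, the values at infinite horizon are the same.

Write $g=g_{i+H-1}$. Every other root action pays a constant $z_*\in[0,1]$ and moves to the absorbing state, where $z_*$ satisfies $\Psi_p(\delta_{z_*})=v_H+g/2$. Such a constant exists by continuity, because $\Psi_p(\delta_0)=0$ and $\Psi_p(\delta_1)\ge\frac34$.

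If the root bit is one, the first action is better than the others by $g/2$. Otherwise it is worse by $g/2$. The two possible root values also differ by $g/2$. For $\varepsilon<g/4$, either requirement in (1) therefore determines the root bit.

### B.4 HIDING THE ROOT BIT FROM ADAPTIVE PLANNERS

Set $\alpha=1/800$ and
$$n_1=\frac{\alpha^2}{2\theta^2},\qquad n_d=\frac{S_{i+d-1}}{400}\,n_{d-1}\quad(d\ge2).$$

**Lemma 5.** *A planner making at most $n_H$ queries guesses the root bit with probability at most $(1+\alpha)/2$.*

*Proof.* Give each leaf an infinite stream of rewards, which the planner reads in order.

**Step 1: exposed nodes.** Let $P_b$ be the law of the first $\lfloor n_1\rfloor$ rewards at a leaf with bit $b$. We have $\mathrm{KL}(P_1\|P_0)\le4n_1\theta^2$, so Pinsker's inequality gives $\mathrm{TV}(P_0,P_1)\le\alpha$. Hence
$$P_b=(1-\alpha)R+\alpha R_b$$
for some laws $R,R_0,R_1$.

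Mark each leaf *exposed* with probability $\alpha$, independently of the other marks and of all bits. Draw its first $\lfloor n_1\rfloor$ rewards from $R_b$ if it is exposed, and from $R$ otherwise. Draw its later rewards independently from $\operatorname{Ber}(\frac12+b\theta)$. Given the bits, this produces the correct law of the streams.

Call a node with $S$ children exposed if more than $S/400=2\alpha S$ of them are exposed. Every node is exposed with probability at most $\alpha$. Indeed, the children's marks are independent, so by induction the number of exposed children has mean and variance at most $\alpha S$. Chebyshev's inequality bounds the probability by $1/(\alpha S)$. This is at most $\alpha$, because $S\ge q^4>800^2$.

**Step 2: fixed allocations.** Condition on all marks. Take an unexposed node of height $d$, and fix nonnegative integers $t_\ell$ for the leaves below it, with $\sum_\ell t_\ell\le n_d$. We claim that the joint law of the first $t_\ell$ rewards at these leaves is the same for both values of the node's bit.

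For $d=1$ these rewards come from $R$. For $d\ge2$, call a child *special* if it is exposed or if its subtree is allocated more than $n_{d-1}$ rewards. At most $S/400$ children are of each kind, so at most $S/200$ are special.

Given the children's bits, their subtrees are independent, and the law of each depends only on its own bit. By induction, the observations below a non-special child have a law that does not depend on that bit either. So the law of all the observations is determined by the joint law of the special children's bits. By Lemma 3(b), this joint law is the same for both values of the parent's bit.

**Step 3: adaptivity.** Condition also on the planner's internal randomness, and on the response streams for all queries other than leaf rewards. These are independent of the bits, marks and leaf streams. The planner is now deterministic.

A given transcript occurs exactly when specified prefixes of the leaf streams take specified values. These prefixes have total length at most $n_H$. If the root is unexposed, Step 2 shows that each transcript has the same probability under both root bits. The guess is then correct with probability $1/2$. The root is exposed with probability at most $\alpha$, which proves the lemma. ∎

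### B.5 PROOF OF THEOREM 2 AND THE LOWER BOUND IN THEOREM 3

Let $H\ge1$ and $i\ge3$, and suppose
$$\varepsilon\le\frac{\rho}{32}\,q^{-(i+H)}. \tag{7}$$
By (4), $g/4=\rho\,q^{-(i+H)}/(16\gamma)>\varepsilon$. A planner that succeeds on every MDP would thus guess the root bit with probability at least $2/3$. By Lemma 5, its budget exceeds $n_H$.

Since $g_i\le q^{-i}/512$ and $\theta\le2g_i^p$, we have
$$n_1\ge\frac{512^2\alpha^2}8\,q^{2pi}\ge\frac{q^{2pi}}{400}.$$
Multiplying by the factors $q^{i+d-1}/400$ for $d=2,\dots,H$ gives
$$N(\Psi_p,H,\varepsilon)\ \ge\ 400^{-H}\,q^{(H+2p-1)i+H(H-1)/2}. \tag{8}$$
If $\gamma<1$, the same bound holds for $N(\Psi_p,\infty,\varepsilon)$.

**Fixed depth.** For small $\varepsilon$, take the largest $i$ satisfying (7). Then $i\ge3$ and $q^i\ge\rho\,q^{-H-1}/(32\varepsilon)$, so (8) gives $N\ge c\,\varepsilon^{-(H+2p-1)}$. The number of states is $O(q^{(H-1)i})=O(\varepsilon^{-(H-1)})$. This proves Theorem 2.

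**Infinite horizon.** Take $p=1$, $i=3$ and the largest $H$ satisfying (7). Then $H=\log(1/\varepsilon)/\log q-O(1)$, and (8) gives
$$\log N(\Psi_1,\infty,\varepsilon)\ge\frac{\log^2(1/\varepsilon)}{2\log q}-O(\log(1/\varepsilon)).$$
Since $q\le34/\gamma$, this proves the lower bound in Theorem 3. ∎
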